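\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Len}{\operatorname{Len}}

\title{Global Convergence of the Mean Field Langevin Dynamics\\ under a Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

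\begin{document}
\maketitle

\begin{abstract}
The \emph{mean field Langevin dynamics} describes noisy gradient descent on infinitely wide two-layer neural networks. Its global convergence rate has been derived from a log-Sobolev inequality for the \emph{proximal Gibbs distributions} $p_q$, which requires Gaussian tails. We show that, for bounded convex interactions of any strength, a \emph{Poincar\'e inequality} suffices in both continuous and discrete time. The dynamics converges from every initialization with finite $\chi^2$-divergence, at the rate given by the spectral gap of the minimizer. The burn-in time is explicit and nearly linear in the inverse Poincar\'e constant, as for the linear Langevin dynamics. We also show that the Poincar\'e inequality is necessary. The main step is to deduce from convexity that the dissipated free energy controls the $2$-variation of the path $t\mapsto p_{q_t}$, however slowly the dynamics moves.
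\end{abstract}

\section{INTRODUCTION}

A two-layer neural network of width $M$ computes an average $\frac1M\sum_{j=1}^M h_{\theta_j}(x)$ of neurons with parameters $\theta_j\in\bR^d$. At infinite width the average becomes $h_q(x)=\bE_{\theta\sim q}[h_\theta(x)]$, and a convex loss yields a convex functional $F(q)$ of the parameter distribution. Noisy gradient descent then becomes the \emph{mean field Langevin dynamics}, which minimizes $\cL(q)=F(q)+\lambda\bE_q[\log q]$ \citep{mei,hu}.

\citet{nws} and \citet{chizat} proved that
\begin{equation}\label{eq:old}
\cL(q_t)-\cL(q_*)\le e^{-2\alpha\lambda t}\,(\cL(q_0)-\cL(q_*))
\end{equation}
if all the proximal Gibbs distributions $p_q\propto\exp(-\lambda^{-1}\frac{\delta F}{\delta q}(q))$ satisfy a log-Sobolev inequality (LSI) with constant $\alpha$. The former paper also proved a discrete-time version. The LSI fails for every regularizer of subquadratic growth, such as a smoothed $\ell_1$-penalty. When it holds, $\alpha$ can be arbitrarily smaller than the Poincar\'e constant $\gamma\ge\alpha$. In their conclusion, \citet{nws} ask for an analysis under the Poincar\'e inequality.

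The difficulty is that the dynamics decreases a free energy, while the Poincar\'e inequality controls a $\chi^2$-divergence. Since the target $p_{q_t}$ moves, $\chi^2(q_t\|p_{q_t})$ need not decrease. We resolve this by charging its growth to the decrease of the free energy.

\subsection{Contributions}

We assume that the interaction is bounded and Lipschitz, with no restriction on its size. This holds for the networks for which \citet{nws} verify the hypotheses of their theorems. Let $R_0=\log(1+\chi^2(q_0\|p_{q_0}))$, and let $\gamma_*\ge\gamma$ be the Poincar\'e constant of $q_*$.
\begin{itemize}
\item In continuous time, we prove $\cL(q_t)-\cL(q_*)\le\lambda e^{-2\gamma_*\lambda(t-T_0)}$ for $t\ge T_0=\tilde O((1+R_0)/(\gamma\lambda))$, whenever $R_0<\infty$ (Theorem~\ref{thm:cont}). The hidden factor is polynomial in the interaction strength, polylogarithmic in the condition number, and free of the dimension.
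\item In discrete time, we prove a bound that is uniform in the number of iterations (Theorem~\ref{thm:disc}). Its rate and bias are those of \citet{nws} with $\alpha$ replaced by $\gamma$, up to a logarithmic factor. Both theorems also control $\chi^2(q\|p_q)$, and hence the duality gap at the last iterate.
\item We show that the Poincar\'e inequality is necessary for our convergence bound, and that a burn-in time of order $R_0/(\gamma\lambda)$ cannot be avoided (Proposition~\ref{prop:lower}).
\end{itemize}

\subsection{Related Literature}

\paragraph{Langevin algorithm under the Poincar\'e inequality.}
For linear $F$, the Poincar\'e inequality is equivalent to exponential decay of the $\chi^2$-divergence \citep{bgl}, which gives a burn-in time of order $R_0/(\gamma\lambda)$. \citet{vw} and \citet{chewi} studied the discretization. We use the one-step interpolation of the former, which the latter adapted to R\'enyi divergences. \citet{xin} bound the R\'enyi divergence to a moving target using an LSI and the time derivative of the potential.

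\paragraph{Mean field Langevin dynamics.}
Under log-Sobolev assumptions, \eqref{eq:old} has been extended to $L^p$ norms and to finitely many particles \citep{crw,swn,nitanda25}, and LSIs uniform in the number of particles are known \citep{swang,cnz}. \citet{swang} also proves a uniform Poincar\'e inequality for the particle system. By itself this gives a burn-in time proportional to the number of particles, because the initial $\chi^2$-divergence is exponential in that number. \citet{mr} obtain local rates from a local nonlinear LSI.

The closest work is \citet{wc}. Refining \citet{tamura}, they obtain the rate $2\gamma_*\lambda$ under a Poincar\'e inequality for initializations in a \emph{small} $\chi^2$-neighborhood of $q_*$. We prove that this neighborhood is reached without an LSI, bound the time needed nearly optimally, and treat the discrete algorithm. The last step in the proof of Theorem~\ref{thm:cont} is their $H^{-1}$ argument. We are not aware of an earlier global rate under the Poincar\'e inequality for convex interactions of arbitrary strength.

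\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\osc u=\sup u-\inf u$, and $W_2$ for the Wasserstein distance. The set $\cP$ consists of the densities on $\bR^d$ with finite entropy and second moment. Integrals over $\bR^d$ are written without $\rd\theta$. With $\chi^2(q\|p)=\int(q-p)^2/p$ and $H(q,p)=\|\sqrt q-\sqrt p\|_{L^2}$, we have
\[
\tfrac14\|q-p\|_1^2\le H(q,p)^2\le\KL(q\|p)\le\log(1+\chi^2(q\|p)).
\]
The letters $C,c$ denote positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

\section{PRELIMINARIES}

\subsection{Problem Setup}
Fix $\lambda>0$ and a functional $F:\cP\to\bR$ with first variation $\frac{\delta F}{\delta q}$. Define
\[
\cL(q)=F(q)+\lambda\bE_q[\log q],\qquad U_q=\frac1\lambda\frac{\delta F}{\delta q}(q),\qquad p_q\propto e^{-U_q}.
\]

\begin{assumption}[Convexity]\label{as:convex}
For $q,q'\in\cP$, the function $U_q$ is smooth, $e^{-U_q}$ is integrable, and $F(q')\ge F(q)+\lambda\int U_q(q'-q)$. The objective $\cL$ has a minimizer $q_*\in\cP$, with $q_*=p_{q_*}$.
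\end{assumption}

\begin{assumption}[Bounded Lipschitz interaction]\label{as:int}
There are $\beta\ge1$ and $L>0$ such that, for $q,q'\in\cP$, the gradient $\nabla U_q$ is $L$-Lipschitz and
\[
\osc(U_q-U_{q'})\le\sqrt\beta\,\mathsf d(q,q'),\qquad
\|\nabla U_q-\nabla U_{q'}\|_\infty\le\sqrt L\,\mathsf d(q,q'),
\]
where $\mathsf d(q,q')=\min\{\sqrt\beta\,\|q-q'\|_1,\ \sqrt L\,W_2(q,q')\}$.
\end{assumption}

\begin{assumption}[Poincar\'e inequality]\label{as:pi}
There is $\gamma>0$ such that $\gamma\Var_{p_q}(\phi)\le\bE_{p_q}|\nabla\phi|^2$ for all $q\in\cP$ and $\phi\in H^1(p_q)$.
\end{assumption}

Since $p_q$ and $p_{q'}$ both have mass one, Assumption~\ref{as:int} implies
\begin{equation}\label{eq:ratio}
\|\log(p_q/p_{q'})\|_\infty\le\min\{\beta\|q-q'\|_1,\ \sqrt{\beta L}\,W_2(q,q')\}.
\end{equation}
Let $\gamma_*$ be the best Poincar\'e constant of $q_*$. Adding $u$ to a potential decreases the Poincar\'e constant by at most a factor $e^{\osc u}$ \citep{hs,bgl}. Hence Assumption~\ref{as:pi} holds with $\gamma=e^{-2\beta}\gamma_*$ as soon as $\gamma_*>0$. Also $\gamma\le L$, because under $p_q$,
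\[
d=\bE[(\theta-\bE\theta)\cdot\nabla U_q]\le(d/\gamma)^{1/2}(\bE\Delta U_q)^{1/2}\le d\sqrt{L/\gamma}.
\]
The interaction enters our bounds through
\[
\Lambda=\beta^{5/2}\log^2(8\beta L/\gamma)\ge4 .
\]

\subsection{Optimization Dynamics}
The mean field Langevin dynamics and noisy gradient descent with step size $\eta$ are
\begin{align}
\rd\theta_t&=-\nabla\frac{\delta F}{\delta q}(q_t)(\theta_t)\,\rd t+\sqrt{2\lambda}\,\rd W_t,&&\theta_t\sim q_t,\label{eq:mfld}\\
\theta^{(k+1)}&=\theta^{(k)}-\eta\nabla\frac{\delta F}{\delta q}(q^{(k)})(\theta^{(k)})+\sqrt{2\lambda\eta}\,\xi^{(k)},&&\theta^{(k)}\sim q^{(k)},\label{eq:ngd}
\end{align}
where $W_t$ is a Brownian motion and the $\xi^{(k)}\sim\cN(0,I_d)$ are independent. Both start from $q_0=q^{(0)}\in\cP$. We put
\[
E(q)=\frac{\cL(q)-\cL(q_*)}{\lambda},\qquad E_0=E(q_0),\qquad\chi_0^2=\chi^2(q_0\|p_{q_0}),\qquad R_0=\log(1+\chi_0^2),
\]
and assume throughout that $\chi_0^2<\infty$. This holds, for example, for $q_0=\cN(0,L^{-1}I_d)$.

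\subsection{Mean Field Neural Networks}
Let $F(q)=\bE_{(X,Y)}[\ell(h_q(X),Y)]+\lambda'\bE_q[\Omega]$ be finite, with a convex loss $\ell$, smooth neurons, and a smooth regularizer $\Omega$ whose gradient is $L_\Omega$-Lipschitz. As in \citet{nws}, suppose that $\partial_z\ell$ is bounded by $C_1$ and $C_2$-Lipschitz, that $\nabla_\theta h_\theta$ is bounded by $C_3$ and $C_4$-Lipschitz, and that $|h_\theta|\le C_5$.

\paragraph{Verification of assumptions.}
We have $\lambda U_q(\theta)=\bE[\partial_z\ell(h_q(X),Y)h_\theta(X)]+\lambda'\Omega(\theta)$ and $|h_q-h_{q'}|\le\min\{C_5\|q-q'\|_1,C_3W_2(q,q')\}$. So Assumption~\ref{as:int} holds with
\[
\beta=\max\{1,\,2C_2C_5^2/\lambda\},\qquad L=(2C_2C_3^2+C_1C_4+\lambda'L_\Omega)/\lambda .
\]
Suppose that $q_\Omega\propto e^{-\lambda'\Omega/\lambda}$ has Poincar\'e constant $\gamma_\Omega>0$. This is true for \emph{every} convex coercive $\Omega$ \citep{bobkov}. Then Assumption~\ref{as:pi} holds with $\gamma=\gamma_\Omega e^{-2C_1C_5/\lambda}$. The objective is $\lambda\KL(\cdot\|q_\Omega)$ plus a bounded, weakly continuous, convex functional. It therefore has a minimizer, whose first-order condition is $q_*=p_{q_*}$, and Assumption~\ref{as:convex} holds. The initialization $q_0=q_\Omega$ gives $E_0\le R_0\le2C_1C_5/\lambda$.

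For example, take $\Omega(\theta)=\sum_j(1+\theta_j^2)^{1/2}+\varepsilon|\theta|^2$ with $\varepsilon\ge0$. Then $q_\Omega$ is a product of even log-concave densities whose variance $v$ decreases in $\varepsilon$, and $\gamma_\Omega\ge1/(12v)$ \citep{bobkov}. Thus $\gamma$ is bounded below uniformly in $d$ and $\varepsilon$. In contrast, an LSI makes $e^{s\theta_1^2}$ integrable for all $s<\alpha/2$, so $\alpha\le2\varepsilon\lambda'/\lambda$. The bound \eqref{eq:old} degenerates as $\varepsilon\to0$, while ours do not.

\section{CONVERGENCE ANALYSIS}

Assumptions~\ref{as:convex} and \ref{as:int} are in force from now on. In Section~\ref{sec:basic}, in the appendix and in all proofs, time is measured in units of $1/\lambda$. Then \eqref{eq:mfld} reads $\rd\theta_t=-\nabla U_{q_t}(\theta_t)\rd t+\sqrt2\,\rd W_t$, and \eqref{eq:ngd} has step size $\bar\eta=\lambda\eta$.

\subsection{Basic Properties and Convexity}\label{sec:basic}
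The convexity of $F$ can be rewritten as
\begin{equation}\label{eq:convex}
E(q')-E(q)\ge\KL(q'\|p_q)-\KL(q\|p_q).
\end{equation}
Taking one of the two arguments to be $q_*$ gives the sandwich inequality of \citet{nws} and \citet{chizat}:
\begin{equation}\label{eq:sandwich}
\KL(q\|q_*)\le E(q)\le\KL(q\|p_q)\le\chi^2(q\|p_q).
\end{equation}

We treat both dynamics as perturbed gradient flows. Let $\sH=L^2(q_*)$ and $\sV=H^1(q_*)$. The functions $\log(p_q/q_*)$ are uniformly bounded and Lipschitz, so every $p_q$ defines the same two spaces. Along a curve $(q_t)$, write
\begin{gather*}
p_t=p_{q_t},\qquad f_t=q_t/p_t,\qquad u_t=U_{q_t}-U_{q_*},\qquad E_t=E(q_t),\\
\chi_t^2=\int p_t(f_t-1)^2,\qquad I_t=\int q_t|\nabla\log f_t|^2,\qquad D_t=\int p_t|\nabla f_t|^2 .
\end{gather*}

\begin{definition}[$\sigma$-flow]
Let $\sigma\ge0$. Let $(q_t)_{t\ge0}$ be a curve in $\cP$, positive for $t>0$, with $q_t/q_*\in C([0,T];\sH)\cap L^2([0,T];\sV)$ and $\int_0^TI_t\,\rd t<\infty$ for every $T$. It is a $\sigma$-flow if it is a distributional solution of
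\[
\partial_tq_t+\nabla\cdot(q_tv_t)=0,\qquad v_t=-\nabla\log f_t-b_t,
\]
where, for almost every $t$,
\begin{equation}\label{eq:err}
\int q_t|b_t|^2\le\tfrac14I_t+\sigma,\qquad
\int p_tf_t^2|b_t|^2\le\tfrac14D_t+(\sigma+I_t)(1+\chi_t^2).
\end{equation}
\end{definition}

The next two lemmas are proved in Appendices~\ref{app:calc} and \ref{app:flow}.

\begin{lemma}\label{lem:calc}
Along a $\sigma$-flow, for $s\le t$ and $\phi\in\sV$, we have $W_2(q_s,q_t)\le\int_s^t\|v_r\|_{L^2(q_r)}\rd r$ and
\begin{align}
\int\phi\,(q_t-q_s)&=\int_s^t\!\!\int q_rv_r\cdot\nabla\phi\,\rd r,\label{eq:c1}\\
E_t-E_s&=\int_s^t\!\!\int q_rv_r\cdot\nabla\log f_r\,\rd r,\label{eq:c2}\\
\Big[\int p_r(f_r-\phi)^2\Big]_{r=s}^{r=t}&=-2\int_s^t\!\!\int p_r(\nabla f_r+f_rb_r)\cdot\nabla(f_r-\phi)\,\rd r-\int_s^t\langle f_r^2-\phi^2,\rd p_r\rangle.\label{eq:c3}
\end{align}
Here $\int_s^t\langle x_r,\rd p_r\rangle$ is the limit of the Riemann--Stieltjes sums $\sum_i\int x_{r_i}(p_{r_{i+1}}-p_{r_i})$.
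\end{lemma}

\begin{lemma}\label{lem:flow}
The dynamics \eqref{eq:mfld} is a $0$-flow with $b_t=0$. If $L\bar\eta\le c$, the iterates of \eqref{eq:ngd} satisfy $q^{(k)}=q_{k\bar\eta}$ for a $\sigma$-flow with $\sigma=CL^2d\bar\eta$.
\end{lemma}

Define the \emph{action} on a time interval $J$ by $A(J)=\int_J(I_r+\|v_r\|_{L^2(q_r)}^2)\,\rd r$. From \eqref{eq:err} and \eqref{eq:c2} we get $\dot E_r\le-\frac34I_r+\int q_r|b_r|^2\le-\frac12I_r+\sigma$ and $\|v_r\|^2_{L^2(q_r)}\le\frac52I_r+2\sigma$. Hence, for $J=[s,t]$,
\begin{equation}\label{eq:action}
\int_JI_r\,\rd r\le2(E_s-E_t+\sigma|J|),\qquad A(J)\le7(E_s-E_t)+9\sigma|J|.
\end{equation}

The usual bound $W_2(q_s,q_t)^2\le|J|A(J)$ deteriorates with the length of $J$, and our intervals will have length about $1/\gamma$. The key proposition below has no such factor. It uses convexity but no isoperimetry.

\begin{proposition}\label{prop:hell}
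Along a $\sigma$-flow, let $J$ be a compact interval with $A(J)\le10^{-6}\beta^{-5/2}$. Then
\[
H(q_s,q_t)^2\le100\sqrt\beta\,A(J)\qquad\text{for all }s,t\in J.
\]
\end{proposition}

\begin{proof}
Let $\epsilon=1/(100\beta)$, and suppose first that $\{q_t:t\in J\}$ has Hellinger diameter at most $\epsilon$. A bar denotes a time average over $J$. Choose $s\in J$ with $f_s\in\sV$ and $I_s\le\bar I$. Let $\rho=\sup_{t\in J}H(q_t,q_s)\le\epsilon$ and $\delta=2\beta\rho\le1/50$. By \eqref{eq:ratio}, $|\log(p_t/p_s)|\le\delta$ on $J$. Define
\[
\tilde f=(1-\epsilon)f_s+\epsilon\bar f,\qquad m=(1-\epsilon)q_s+\epsilon\bar q,\qquad w=\frac{\epsilon\bar q}{m}\in[0,1],\qquad\zeta=\log\frac{p_s\tilde f}{m}.
\]
Since $e^{-\delta}\bar q\le p_s\bar f\le e^\delta\bar q$, we have $1-w+we^{-\delta}\le e^\zeta\le1-w+we^\delta$, and therefore $|\zeta|\le2\delta w$. Inserting $\log m=\log p_s+\log\tilde f-\zeta$ into \eqref{eq:convex} gives, for $t\in J$,
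\begin{equation}\label{eq:three}
\KL(q_t\|m)\le\KL(q_s\|m)+(E_t-E_s)-\int(q_t-q_s)\log\tilde f+\int\zeta\,(q_t-q_s).
\end{equation}
We bound the four terms in order. The integrability of $\log\tilde f$ is checked in (iii).

(i) Using $m\ge\epsilon(\bar q+q_s)$ and the convexity of $H^2$,
\[
\KL(q_s\|m)\le\chi^2(q_s\|m)\le\epsilon\int\frac{(\bar q-q_s)^2}{\bar q+q_s}\le2\epsilon H(\bar q,q_s)^2\le2\epsilon\rho^2 .
\]

(ii) By \eqref{eq:c2}, $|E_t-E_s|\le A(J)/2$.

(iii) We have $\bar q\le e^\delta p_s\tilde f/\epsilon$. The convexity of $(x,y)\mapsto|y|^2/x$ then gives
\[
\int\bar q\,|\nabla\log\tilde f|^2\le\frac{e^\delta}{\epsilon}\int p_s\frac{|\nabla\tilde f|^2}{\tilde f}\le\frac{e^\delta}{\epsilon}\big((1-\epsilon)I_s+\epsilon e^\delta\bar I\big)\le\frac{e^{2\delta}}{\epsilon}\bar I .
\]
Apply \eqref{eq:c1} to $\log(\tilde f+a)\in\sV$, with $a>0$, and use the Cauchy--Schwarz inequality:
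\[
\Big|\int(q_t-q_s)\log(\tilde f+a)\Big|\le\frac{e^\delta}{\sqrt\epsilon}\Big(\int_J\|v_r\|^2_{L^2(q_r)}\rd r\Big)^{1/2}\Big(\int_JI_r\,\rd r\Big)^{1/2}\le\frac{11}{2}\sqrt\beta\,A(J).
\]
Since $f_s/2\le\tilde f\in\sH$, the function $\log\tilde f$ is $q_s$-integrable. By monotone convergence as $a\downarrow0$, it is also $q_t$-integrable, and the bound holds at $a=0$.

(iv) We have $w-\epsilon=(1-\epsilon)(m-q_s)/m$ and $(1-\epsilon)q_s\le m$. Thus $\int(w-\epsilon)^2q_s\le\chi^2(q_s\|m)\le\rho^2$, and $\|w\sqrt{q_s}\|_{L^2}\le\epsilon+\rho$. It follows that
\[
\int w|q_t-q_s|\le\rho\,\|w(\sqrt{q_t}+\sqrt{q_s})\|_{L^2}\le\rho\,\big(\rho+2(\epsilon+\rho)\big)\le5\epsilon\rho .
\]
So the last term of \eqref{eq:three} is at most $10\delta\epsilon\rho=\rho^2/5$.

Combining the four bounds,
\[
H(q_t,q_s)^2\le2\KL(q_t\|m)+2\KL(q_s\|m)\le\big(8\epsilon+\tfrac25\big)\rho^2+12\sqrt\beta\,A(J).
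\]
Take the supremum over $t$. Since $8\epsilon+\frac25\le\frac12$, we get $\rho^2\le24\sqrt\beta A(J)$. The squared diameter is therefore at most $96\sqrt\beta A(J)\le0.96\,\epsilon^2$.

It remains to remove the initial supposition. The diameter over $[\min J,t]$ is continuous in $t$ and starts at zero. By what we have just proved, it never equals $\epsilon$, so it stays below $\epsilon$.
\end{proof}

Proposition~\ref{prop:hell} is an entropic, nonlinear analogue of the embedding of $L^2(\sV)\cap H^1(\sV')$ in $C(\sH)$ \citep{lm}. For linear dynamics, related bounds by the entropy production are known as thermodynamic uncertainty relations \citep{ds}.

The action is additive, so the proposition and \eqref{eq:ratio} bound the $2$-variation of $t\mapsto\log p_t$ in the supremum norm. This is the borderline regularity for estimating the last integral in \eqref{eq:c3} by the method of \citet{young}, and the borderline costs only a logarithm. The result is the next lemma, proved in Appendix~\ref{app:block}.

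\begin{lemma}\label{lem:block}
There is a universal constant $C_0\ge10^6$ with the following property. Along a $\sigma$-flow, let $J=[t_0,t_1]$ and
\[
\kappa(J)=C_0\big(\beta^{5/2}\log^2(8+L|J|)\,A(J)+\sigma|J|\big).
\]
If $\kappa(J)\le1$, then both $\sup_{t\in J}\chi_t^2$ and $\int_JD_t\,\rd t$ are at most $2\chi_{t_0}^2+\kappa(J)$.
\end{lemma}

In place of the LSI we use a defective version, proved in Appendix~\ref{app:defect}.

\begin{lemma}\label{lem:defect}
Under Assumption~\ref{as:pi}, for every $K\ge5$ we have $\displaystyle E_t\le\frac{2\log K}{\gamma}I_t+\frac2K\chi_t^2$.
\end{lemma}

These estimates give the global bound behind both of our theorems.

\begin{proposition}\label{prop:global}
Under Assumption~\ref{as:pi}, every $\sigma$-flow with $\sigma\le c\gamma/(\Lambda\log\Lambda)$ satisfies, for all $t\ge0$,
\[
E_t+\frac{\chi_t^2}{\Lambda}\le\frac{C\sigma\log\Lambda}{\gamma}+C\chi_0^2\exp\Big(C\Lambda E_0-\frac{c\gamma t}{\log\Lambda}\Big).
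\]
\end{proposition}

\begin{proof}
Let $K=C'\Lambda$ and $\tau=40\log K/\gamma$. We have $8+L\tau\le48KL/\gamma$, so $\log(8+L\tau)\le\log(6C')+6\log(8\beta L/\gamma)$. We can therefore fix a universal $C'$ such that
\[
K\ge7C_0\beta^{5/2}\log^2(8+L\tau).
\]
Set $\nu=K\sigma\tau$. The hypothesis on $\sigma$ lets us assume $\nu\le1/12$. Define
\[
Q_t=\chi_t^2+KE_t,\qquad B([s,t])=K\big(E_s-E_t+2\sigma(t-s)\big).
\]
The function $B$ is continuous and additive. By \eqref{eq:action}, it is nonnegative and $\kappa(J)\le B(J)$ whenever $|J|\le\tau$. Call $J=[t_0,t_1]$ a \emph{block} if $|J|\le\tau$ and $B(J)\le1$. Subintervals of blocks are blocks.

\emph{Growth on a block.} For $t\in J$, Lemma~\ref{lem:block} on $[t_0,t]$ gives $\chi_t^2\le2\chi_{t_0}^2+K(E_{t_0}-E_t)+2\nu$. Hence
\begin{equation}\label{eq:grow}
Q_t\le2Q_{t_0}+2\nu .
\end{equation}

\emph{Contraction on a block of length $\tau$.} The Poincar\'e inequality, Lemma~\ref{lem:block} and \eqref{eq:action} give
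\[
\gamma\int_J\chi_t^2\,\rd t\le\int_JD_t\,\rd t\le2(Q_{t_0}+\nu),\qquad K\int_JI_t\,\rd t\le2(Q_{t_0}+\nu).
\]
By Lemma~\ref{lem:defect}, $\gamma\int_JQ_t\,\rd t\le(6+4\log K)(Q_{t_0}+\nu)\le5(Q_{t_0}+\nu)\log K$. So $Q_t\le(Q_{t_0}+\nu)/8$ for some $t\in J$. Applying \eqref{eq:grow} on $[t,t_1]$ yields
\begin{equation}\label{eq:contract}
Q_{t_1}\le\tfrac14Q_{t_0}+3\nu .
\end{equation}

\emph{Counting blocks.} Cut $[0,\infty)$ into consecutive maximal blocks. Each one is either \emph{long}, with $|J|=\tau$, or \emph{short}, with $|J|<\tau$ and $B(J)=1$. A bounded interval thus meets finitely many. Let $Y_t=\max\{Q_t,12\nu\}$. By \eqref{eq:grow}, $Y$ grows by at most a factor $4$ on any block. By \eqref{eq:contract}, $Q_{t_1}\le Y_{t_0}/2$ on a long block.

Fix $t$. Let $s\le t$ be the last block endpoint with $Q_s\le12\nu$, or $s=0$ if there is none. Suppose that $[s,t]$ contains $n_1$ complete long blocks and $n_2$ complete short blocks. By the choice of $s$, each of these long blocks at least halves $Y$. Moreover,
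\[
n_1+n_2+1\ge\frac{t-s}{\tau},\qquad n_2\le B([s,t])\le KE_s+2\nu\,\frac{t-s}{\tau}.
\]
Since $6\nu\le1/2$, we obtain
\[
Q_t\le4^{n_2+1}2^{-n_1}Y_s\le8^{n_2+1}2^{-(t-s)/\tau}Y_s\le8^{1+KE_s}\,2^{-(t-s)/(2\tau)}Y_s .
\]
If $Q_s\le12\nu$, then $KE_s\le1$ and $Q_t\le768\nu$. Otherwise $s=0$, and $Y_0=Q_0\le2K\chi_0^2$ by \eqref{eq:sandwich}. In both cases
\[
Q_t/K\le768\,\sigma\tau+16\,\chi_0^2\,8^{KE_0}\,2^{-t/(2\tau)},
\]
which is the claim.
\end{proof}

\subsection{Convergence Rate in Continuous Time}

\begin{theorem}\label{thm:cont}
Under Assumptions~\ref{as:convex}--\ref{as:pi}, the dynamics \eqref{eq:mfld} satisfies, for all $t\ge0$,
\begin{equation}\label{eq:all}
\cL(q_t)-\cL(q_*)\le C\lambda\chi_0^2\exp\Big(C\Lambda E_0-\frac{c\gamma\lambda t}{\log\Lambda}\Big).
\end{equation}
Moreover, let
\[
T_0=\frac{C\log\Lambda}{\gamma\lambda}\Big(R_0+\Lambda E_0+\log\frac{8\beta L}{\gamma}\Big).
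\]
Then, for all $t\ge T_0$,
\begin{equation}\label{eq:sharp}
\cL(q_t)-\cL(q_*)\le\lambda\chi^2(q_t\|p_{q_t})\le\lambda\exp\big(-2\gamma_*\lambda(t-T_0)\big).
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:flow} and Proposition~\ref{prop:global} give \eqref{eq:all}. With $\epsilon=\gamma/(3200\beta^5L)$, they also give $E_t+\chi_t^2\le\epsilon$ for all $t\ge T$, where
\[
T=C\gamma^{-1}\big(R_0+\Lambda E_0+\log(8\beta L/\gamma)\big)\log\Lambda .
\]
Let $t\ge T$ and $z_t=q_t/q_*-1$, and write $\|\cdot\|$ for the norm of $\sH$. By \eqref{eq:ratio}, \eqref{eq:sandwich} and Pinsker's inequality,
\[
\delta_t:=\|\log(p_t/q_*)\|_\infty\le\beta\min\{\sqrt{2E_t},\|z_t\|\}\le1 .
\]
The triangle inequality gives $\|z_t\|\le2\chi_t+2\delta_t$ and $\chi_t\le2\|z_t\|+2\delta_t$. Thus
\begin{equation}\label{eq:compare}
\|z_t\|\le5\beta\sqrt\epsilon\le1,\qquad\chi_t\le4\beta\|z_t\| .
\end{equation}

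From here we follow the local argument of \citet{wc}. Let $G=\sqrt{\beta L}$, so that $\|\nabla u_t\|_\infty\le G\|z_t\|$. For $\phi\in\sV$,
\begin{equation}\label{eq:z}
\langle\partial_tz_t,\phi\rangle=-\bE_{q_*}\big[(\nabla z_t+(1+z_t)\nabla u_t)\cdot\nabla\phi\big].
\end{equation}
Let $\sA=-\Delta+\nabla U_{q_*}\cdot\nabla$, acting on centered functions in $\sH$, and put
\[
N_t=\bE_{q_*}[z_t\sA^{-1}z_t]=\|\nabla\sA^{-1}z_t\|^2\le\|z_t\|^2/\gamma_* .
\]
By \eqref{eq:compare}, $y_t:=G\sqrt{N_t}\le1/2$. Convexity gives $\bE_{q_*}[u_tz_t]=\int(U_{q_t}-U_{q_*})(q_t-q_*)\ge0$. Taking $\phi=\sA^{-1}z_t$ in \eqref{eq:z}, we find
\[
\dot N_t\le-2(1-y_t)\|z_t\|^2 .
\]
Hence $\int_t^\infty\|z_r\|^2\rd r\le N_t$ and $\dot y_t\le-\gamma_*y_t(1-y_t)$. So $y_t/(1-y_t)$ decays at rate $\gamma_*$, and $N_t\le4N_Te^{-2\gamma_*(t-T)}$.

Taking $\phi=z_t$ in \eqref{eq:z} gives $\frac{\rd}{\rd t}\|z_t\|^2\le\frac12\|1+z_t\|^2\|\nabla u_t\|_\infty^2\le G^2\|z_t\|^2$. Let $t\ge T':=T+1/\gamma_*$. Integrate this inequality from $r$ to $t$, and average over $r\in[t-1/\gamma_*,t]$:
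\[
\|z_t\|^2\le(\gamma_*+G^2)N_{t-1/\gamma_*}\le\frac{8\beta L}{\gamma}\|z_T\|^2e^{-2\gamma_*(t-T')} .
\]
By \eqref{eq:compare} and the choice of $\epsilon$, $\chi_t^2\le e^{-2\gamma_*(t-T')}$. Returning to the original time scale and using \eqref{eq:sandwich} proves \eqref{eq:sharp}.
\end{proof}

The exponent in \eqref{eq:sharp} is never worse than that of \eqref{eq:old}, since $\gamma_*\ge\alpha$. For linear $F$ it is the exact worst-case decay rate of the $\chi^2$-divergence.

\subsection{Convergence Rate in Discrete Time}

\begin{theorem}\label{thm:disc}
Suppose that Assumptions~\ref{as:convex}--\ref{as:pi} hold and that $\lambda\eta\le c\gamma/(L^2d\,\Lambda\log\Lambda)$. Then the iterates of \eqref{eq:ngd} satisfy, for all $k\ge0$,
\[
\cL(q^{(k)})-\cL(q_*)+\frac\lambda\Lambda\chi^2(q^{(k)}\|p_{q^{(k)}})
\le\frac{C\eta(\lambda L)^2d\log\Lambda}{\gamma}+C\lambda\chi_0^2\exp\Big(C\Lambda E_0-\frac{c\gamma\lambda\eta k}{\log\Lambda}\Big).
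\]
\end{theorem}

\begin{proof}
Since $\gamma\le L$, the step size condition implies $L\bar\eta\le c$. Lemma~\ref{lem:flow} provides a $\sigma$-flow through the iterates with $\sigma=CL^2d\lambda\eta$, which is small enough for Proposition~\ref{prop:global}. Evaluate that proposition at $t=k\bar\eta$ and multiply by $\lambda$.
\end{proof}

Making each term on the right at most $\epsilon/2$ gives the iteration complexity.

\begin{corollary}
Under Assumptions~\ref{as:convex}--\ref{as:pi}, let $0<\epsilon\le\lambda/\Lambda$ and $\eta=c\gamma\epsilon/((\lambda L)^2d\log\Lambda)$. Then $\cL(q^{(k)})-\cL(q_*)\le\epsilon$ for every
\[
k\ge\frac{C(\lambda L)^2d\log^2\Lambda}{\epsilon\gamma^2\lambda}\Big(R_0+\Lambda E_0+\log\frac\lambda\epsilon\Big).
\]
\end{corollary}

Here $\lambda L$ is a Lipschitz constant of the drift. The dependence $\epsilon^{-1}\alpha^{-2}\log(1/\epsilon)$ in \citet{nws} thus becomes $\epsilon^{-1}\gamma^{-2}\log(1/\epsilon)$, up to logarithms of $1/\gamma$.

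\paragraph{Duality gap.}
For $\ell_2$-regularized empirical risk minimization, \citet[Theorem 3]{nws} show that the duality gap at $q$ equals $\lambda\KL(q\|p_q)$. They bound its infimum over $[0,t]$ in continuous time. Since $\KL\le\chi^2$, Theorems~\ref{thm:cont} and \ref{thm:disc} bound it at the last iterate of both dynamics.

\section{NECESSITY OF THE CONDITIONS}

\begin{proposition}\label{prop:lower}\leavevmode
\begin{enumerate}
\item Suppose that Assumptions~\ref{as:convex} and \ref{as:int} hold, with $\gamma_*=0$ allowed. Let $t>0$ satisfy $\gamma_*\lambda t<1/(8\beta)$. Then there are $q_0\ne q_*$, with $E_0$ and $\chi_0^2$ arbitrarily small, for which \eqref{eq:mfld} satisfies $E(q_t)\ge\chi_0^2/(160\beta^2)$.
\item For every $\gamma>0$ there is a linear $F$ satisfying Assumptions~\ref{as:convex}--\ref{as:pi}, with $d=\beta=1$ and $L=4e\gamma$, with the following property. For every $m>0$, some $q_0$ has $E_0\le R_0\le m$ and $E(q_t)\ge m/4-C$ for all $t\le m/(8e\gamma\lambda)$.
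\end{enumerate}
\end{proposition}

\begin{proof}
Both parts use the inequality $E(q)\ge\KL(q\|q_*)\ge\bE_q\psi-\log\bE_{q_*}e^\psi$.

(1) Choose a bounded smooth $\phi$ with bounded gradient such that $\bE_{q_*}\phi=0$, $\bE_{q_*}\phi^2=1$ and $\bE_{q_*}|\nabla\phi|^2<1/(8\beta t)$. Let $q_0=(1+\epsilon\phi)q_*$ with $\epsilon$ small. By convexity and Assumption~\ref{as:int},
\[
E_0\le\KL(q_0\|q_*)+\int u_0(q_0-q_*)\le2\beta\epsilon^2 .
\]
Also $\chi_0\le4\beta\epsilon$, as in \eqref{eq:compare}. Since $E_r\le E_0$, Pinsker's inequality shows that $\bE_{q_r}|\nabla\phi|^2\le1/(8\beta t)$ for all $r$ once $\epsilon$ is small. By \eqref{eq:c2} we have $\int_0^t\|v_r\|_{L^2(q_r)}^2\rd r\le E_0$, so \eqref{eq:c1} gives $|\int\phi(q_t-q_0)|\le\sqrt{E_0/(8\beta)}\le\epsilon/2$. Thus $\bE_{q_t}\phi\ge\epsilon/2$. The choice $\psi=\epsilon\phi/2$ yields $E_t\ge\epsilon^2/8-O(\epsilon^3)\ge\epsilon^2/10$.

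(2) Let $a^2=4e\gamma$ and $U_q(\theta)=\sqrt{1+a^2\theta^2}$. The density proportional to $e^{-a|\theta|}$ has Poincar\'e constant $a^2/4$ \citep{bgl}, and $\osc(U_q-a|\theta|)\le1$. So Assumption~\ref{as:pi} holds. Let $q_0=q_*(\cdot-m/a)$. Since $|U_q'|\le a$, we have $q_0/q_*\le e^m$, and $\bE\theta_t\ge m/(2a)$ for $t\le m/(2a^2)$. Now take $\psi=a\theta/2$, for which $\log\bE_{q_*}e^\psi$ is a universal constant.
\end{proof}

Under Assumptions~\ref{as:convex} and \ref{as:int}, the first part and \eqref{eq:all} give a characterization. A bound $E(q_t)\le\varphi(t)\chi_0^2$ with $\varphi(t)\to0$, valid for all $q_0$ with $E_0\le1$, exists \emph{if and only if} $q_*$ satisfies a Poincar\'e inequality. In that case $\varphi$ can be taken exponential.

The second part shows that \eqref{eq:old} cannot hold verbatim under a Poincar\'e inequality, with any rate. In that example, our burn-in time $T_0$ is optimal up to a universal constant for large $m$.

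\section*{CONCLUSION}
For bounded Lipschitz convex interactions, the Poincar\'e inequality can replace the LSI in the global analysis of the mean field Langevin dynamics and of noisy gradient descent. The result does not formally contain \eqref{eq:old}. That bound needs neither Assumption~\ref{as:int} nor a finite initial $\chi^2$-divergence, and it depends more mildly on the initialization. We do not know whether the factors involving $\Lambda$ are needed, and $\gamma$ can still be exponentially small in $1/\lambda$. Unbounded neurons and finitely many particles are not treated here.

\appendix
\section{OMITTED PROOFS}

\subsection{Preliminaries: Calculus along the Flow}\label{app:calc}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
By \eqref{eq:err}, $\|v_r\|_{L^2(q_r)}^2$ is locally integrable. The Wasserstein bound is then the standard estimate for the continuity equation \citep[Theorem 8.3.1]{ags}. Together with Assumption~\ref{as:int}, it shows that $w_r=p_r/q_*$ is continuous in $W^{1,\infty}$ and has locally finite length in $L^\infty$. The integrand of the Stieltjes integral is continuous in $L^1(q_*)$, so the integral exists.

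Let $g_r=q_r/q_*$. By \eqref{eq:err}, the flux $g_rv_r=-w_r(\nabla f_r+f_rb_r)$ lies in $L^2([0,T];\sH)$. Since $C_c^\infty$ is dense in $\sV$, we get $\partial_rg\in L^2([0,T];\sV')$ and \eqref{eq:c1}. For such curves, mollification in time gives the usual chain rules
\begin{align}
\frac{\rd}{\rd r}\bE_{q_*}[\psi g_r^2]&=2\int q_rv_r\cdot\nabla(\psi g_r)&&(\psi\in W^{1,\infty}),\label{eq:chain1}\\
\frac{\rd}{\rd r}\bE_{q_*}[(g_r+a)\log(g_r+a)]&=\int q_rv_r\cdot\nabla\log(g_r+a)&&(a>0).\label{eq:chain2}
\end{align}

We have $\nabla\log g_r=\nabla\log f_r-\nabla u_r$, with $\nabla u_r$ bounded. Dominated convergence therefore lets us integrate \eqref{eq:chain2} and send $a\downarrow0$. This shows that the increment of $\KL(q_r\|q_*)$ over $[s,t]$ is $\int_s^t\int q_rv_r\cdot\nabla\log g_r\,\rd r$. By convexity, the increment of $E_r-\KL(q_r\|q_*)$ over any interval $[r,r']$ lies between $\int u_r(q_{r'}-q_r)$ and $\int u_{r'}(q_{r'}-q_r)$. Using \eqref{eq:c1} and refining a partition, its increment over $[s,t]$ equals $\int_s^t\int q_rv_r\cdot\nabla u_r\,\rd r$. Adding the two increments proves \eqref{eq:c2}.

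Finally, $\int p_r(f_r-\phi)^2=\bE_{q_*}[g_r^2/w_r-2g_r\phi+w_r\phi^2]$. On each interval of a partition, first vary $g$ with $w$ frozen, using \eqref{eq:chain1} and \eqref{eq:c1}, and then vary $w$ with $g$ frozen. As the mesh tends to zero, the first contributions sum to $2\int_s^t\int q_rv_r\cdot\nabla(f_r-\phi)\,\rd r$. The second sum to $-\int_s^t\langle f_r^2-\phi^2,\rd p_r\rangle$. This is \eqref{eq:c3}.
\end{proof}

\subsection{The Continuous and Discrete Dynamics}\label{app:flow}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
\emph{Continuous time.} The drift is Lipschitz in $\theta$ and in $W_2$. So \eqref{eq:mfld} has a unique solution, with finite second moments and a positive density for $t>0$. Regard the bounded field $\nabla u_t$ as given. By Lions' theorem \citep{lm}, the linear problem
\[
\langle\partial_tg_t,\phi\rangle=-\bE_{q_*}[(\nabla g_t+g_t\nabla u_t)\cdot\nabla\phi]\quad(\phi\in\sV),\qquad g_0=q_0/q_*\in\sH,
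\]
has a solution in $C([0,T];\sH)\cap L^2([0,T];\sV)$. Testing with the negative part of $g_t$ and with $1$ shows that $g_tq_*$ is a probability density. Probability solutions of a linear Fokker--Planck equation with Lipschitz drift are unique \citep{bkrs}, so $g_tq_*=q_t$. Testing with $\log(g_t+a)$ bounds $\int_0^T\bE_{q_*}[|\nabla g_t|^2/(g_t+a)]\,\rd t$ uniformly in $a\in(0,1)$. Hence $\int_0^TI_t\,\rd t<\infty$.

\emph{Discrete time: the error field.} Consider one step, and shift time so that it starts at $0$. Write $U_t=U_{q_t}$. Following \citet{vw}, for $0<t\le\bar\eta$ let $q_t$ be the law of
\[
\theta_t=\theta_0-t\nabla U_0(\theta_0)+\sqrt{2t}\,\xi .
\]
Conditioning on $\theta_0$ shows that $q_t$ solves the required continuity equation with
\[
b_t(\theta)=\bE[\nabla U_0(\theta_0)\mid\theta_t=\theta]-\nabla U_t(\theta).
\]
Let $Z=|\nabla U_0(\theta_0)-\nabla U_t(\theta_t)|$ and $Y=t|\nabla U_t(\theta_t)|+\sqrt{2t}\,|\xi|$. Then
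\[
|\theta_t-\theta_0|\le tZ+Y,\qquad Z\le L|\theta_t-\theta_0|+L\,(\bE|\theta_t-\theta_0|^2)^{1/2}.
\]
For $L\bar\eta\le1/4$, these give first $\bE|\theta_t-\theta_0|^2\le4\bE Y^2$ and then
\begin{equation}\label{eq:Z}
Z^2\lesssim L^2(Y^2+\bE Y^2).
\end{equation}

If $p\propto e^{-U}$ and $\nabla U$ is $L$-Lipschitz, integration by parts gives $\int p\phi^2|\nabla U|^2=\int p\,(2\phi\nabla\phi\cdot\nabla U+\phi^2\Delta U)$ for $\phi\in C_c^\infty$. By Young's inequality and density, we obtain the following bound, also used by \citet{chewi}:
\begin{equation}\label{eq:ibp}
\int p\phi^2|\nabla U|^2\le4\int p|\nabla\phi|^2+2Ld\int p\phi^2\qquad(\phi\in H^1(p)).
\end{equation}
Apply \eqref{eq:ibp} to $p_t$ with $\phi=\sqrt{f_t}$ and with $\phi=f_t$. Apply it also, conditionally on $\theta_0$, to the Gaussian law of $\xi$ with $\phi(\xi)=\sqrt{f_t(\theta_t)}$. The three results are
\begin{align*}
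\bE|\nabla U_t(\theta_t)|^2&\le I_t+2Ld,\\
\bE[f_t(\theta_t)|\nabla U_t(\theta_t)|^2]&\le4D_t+2Ld(1+\chi_t^2),\\
\bE[f_t(\theta_t)|\xi|^2]&\le2tD_t+2d(1+\chi_t^2).
\end{align*}
By Jensen's inequality, \eqref{eq:Z} and $\bE f_t(\theta_t)=1+\chi_t^2$,
\begin{align*}
\int q_t|b_t|^2&\le\bE Z^2\lesssim L^2(\bar\eta^2I_t+d\bar\eta),\\
\int p_tf_t^2|b_t|^2&\le\bE[f_t(\theta_t)Z^2]\lesssim L^2\bar\eta^2D_t+L^2(\bar\eta^2I_t+d\bar\eta)(1+\chi_t^2).
\end{align*}
For $L\bar\eta\le c$, this is \eqref{eq:err} with $\sigma=CL^2d\bar\eta$.

\emph{Discrete time: regularity.} By induction on the steps, we may assume $q_0/q_*\in\sH$. Since $\nabla U_0$ is $L$-Lipschitz, the map $q_0/\sqrt{p_0}\mapsto q_t/\sqrt{p_0}$ has integral kernel
\[
\frac{e^{(U_0(y)-U_0(x))/2}}{(4\pi t)^{d/2}}\,e^{-|y-x+t\nabla U_0(x)|^2/(4t)}
\le\frac{e^{-(1-Lt)|y-x|^2/(4t)}}{(4\pi t)^{d/2}}\,e^{-t|\nabla U_0(x)|^2/4}.
\]
Its norm on $L^2(\bR^d)$ is thus at most $(1-Lt)^{-d/2}$. Together with the weak convergence $q_t\to q_0$, this gives $q_t/q_*\to q_0/q_*$ in $\sH$ as $t\downarrow0$.

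Differentiating the kernel in $t$ or $y$, or multiplying it by $\nabla U_0(y)$, produces factors bounded by polynomials in $|y-x|$ and $|\nabla U_0(x)|$. The displayed bound absorbs them. Hence, on each $[a,\bar\eta]$ with $a>0$, the curve $q_t/q_*$ is Lipschitz in $\sH$ and bounded in $\sV$. The quantity $I_t$ is also bounded there, since $q_t$ is a Gaussian convolution with bounded second moment.

So Lemma~\ref{lem:calc} and \eqref{eq:action} hold on $[a,\bar\eta]$. As $E_a\le\chi_a^2$ is bounded, \eqref{eq:action} bounds $\int_a^{\bar\eta}I_t\,\rd t$ and the $L^\infty$-length of $p_t/q_*$ uniformly in $a$. Then \eqref{eq:c3} with $\phi=1$, together with \eqref{eq:err}, bounds $\int_a^{\bar\eta}D_t\,\rd t$ uniformly in $a$. Letting $a\downarrow0$ completes the proof.
\end{proof}

\subsection{Growth of the $\chi^2$-Divergence}\label{app:block}

For a path $x$ in a normed space and an interval $J$, define the $2$-variation and the length by
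\[
V(x;J)^2=\sup\sum_i\|x_{r_{i+1}}-x_{r_i}\|^2,\qquad\Len(x;J)=\sup\sum_i\|x_{r_{i+1}}-x_{r_i}\|,
\]
with suprema over finite partitions of $J$. Both $V^2$ and $\Len^2$ are superadditive in $J$. The next lemma is the dyadic form of the argument of \citet{young}, stopped after $n$ levels.

\begin{lemma}\label{lem:young}
Let $x$ and $y$ be continuous paths on a compact interval $J$, in a Banach space and in its dual respectively, with $V(x;J)$ and $\Len(y;J)$ finite. Let $s$ be an endpoint of $J$. For every integer $n\ge0$,
\[
\Big|\int_J\langle x_r-x_s,\rd y_r\rangle\Big|\le V(x;J)\,\big(nV(y;J)+2^{-n/2}\Len(y;J)\big).
\]
\end{lemma}

\begin{proof}
By reversing time, we may assume that $s$ is the left endpoint. Take nested partitions of $J$ into $2^j$ intervals on which $y$ has equal length. Let $\Sigma_j$ be the corresponding left-point Riemann sums, so that $\Sigma_0=0$. If $m_i$ is the point that splits $[r_i,r_{i+1}]$, the Cauchy--Schwarz inequality gives
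\[
|\Sigma_{j+1}-\Sigma_j|=\Big|\sum_i\langle x_{m_i}-x_{r_i},y_{r_{i+1}}-y_{m_i}\rangle\Big|\le V(x;J)V(y;J).
\]
The integral differs from $\Sigma_n$ by at most $2^{-n}\Len(y;J)\sum_iV(x;[r_i,r_{i+1}])$. This sum has $2^n$ terms, so it is at most $2^{n/2}V(x;J)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The implicit constants below do not depend on $C_0\ge10^6$. Put
\[
\epsilon^2=\kappa(J)/C_0,\qquad S=\sup_{t\in J}\chi_t^2,\qquad D=\int_JD_t\,\rd t .
\]
Both $S$ and $D$ are finite. Since $\int_J(\sigma+I_t)\,\rd t\le\epsilon^2$, \eqref{eq:err} gives
\begin{equation}\label{eq:berr}
\int_J\!\int p_tf_t^2|b_t|^2\,\rd t\le\tfrac14D+\epsilon^2(1+S).
\end{equation}

\emph{Step 1: variation of the target.} Let $\pi_t=p_t/p_{t_0}$, viewed as a path in $L^\infty$. Proposition~\ref{prop:hell} applies to each $[s,t]\subset J$. With \eqref{eq:ratio}, it gives
\[
\|\log(p_t/p_s)\|_\infty^2\le400\beta^{5/2}A([s,t])\le4\cdot10^{-4}.
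\]
Thus $\frac12\le\pi_t\le2$, and $V(\pi;J)^2\lesssim\beta^{5/2}A(J)$ by the additivity of $A$. By \eqref{eq:ratio} and Lemma~\ref{lem:calc}, $\Len(\pi;J)^2\lesssim\beta L|J|A(J)$. Let $n=\lceil\log_2(8+L|J|)\rceil$, and for $J'\subset J$ define
\[
\omega(J')=nV(\pi;J')+2^{-n/2}\Len(\pi;J').
\]
By Minkowski's inequality and superadditivity, every partition $(J_i)$ of $J$ satisfies
\begin{equation}\label{eq:omega}
\sum_i\omega(J_i)^2\le\omega(J)^2\lesssim\epsilon^2 .
\end{equation}

\emph{Step 2: variation of the density ratio.} View $f$ as a path in $L^2(p_{t_0})$, and let $V=V(f;J)$. Fix a partition of $J$ into intervals $J_i=[r_i,r_{i+1}]$. Choose $s_i\in J_i$ with $f_{s_i}\in\sV$ and $|J_i|D_{s_i}\le\int_{J_i}D_r\,\rd r$. Apply \eqref{eq:c3} with $\phi=f_{s_i}$ on $[r_i,s_i]$ and on $[s_i,r_{i+1}]$. The bracket vanishes at $r=s_i$, and the weights $p_r$ are comparable on $J$. Hence
\begin{equation}\label{eq:incr}
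\|f_{r_{i+1}}-f_{r_i}\|_{L^2(p_{t_0})}^2\lesssim\int_{J_i}\Big(D_r+\int p_rf_r^2|b_r|^2\Big)\rd r+\Gamma_i ,
\end{equation}
where $\Gamma_i$ is the sum of $|\int\langle f_r^2-f_{s_i}^2,\rd p_r\rangle|$ over the two subintervals.

The crude bound $\Gamma_i\lesssim(1+S)\Len(\pi;J_i)$ shows that $V<\infty$. For a better bound, note that
\[
\|f_t^2-f_s^2\|_{L^1(p_{t_0})}\lesssim\sqrt{1+S}\,\|f_t-f_s\|_{L^2(p_{t_0})}.
\]
Lemma~\ref{lem:young}, with $x=f^2$ in $L^1(p_{t_0})$ and $y=\pi$, therefore gives $\Gamma_i\lesssim\sqrt{1+S}\,V(f;J_i)\,\omega(J_i)$. Sum \eqref{eq:incr} over $i$, using \eqref{eq:berr}, \eqref{eq:omega} and the Cauchy--Schwarz inequality. Taking the supremum over partitions, we get $V^2\lesssim D+\epsilon^2(1+S)+\epsilon\sqrt{1+S}\,V$. Since $V$ is finite,
\begin{equation}\label{eq:V}
V^2\lesssim D+\epsilon^2(1+S).
\end{equation}

\emph{Step 3: energy estimate.} By \eqref{eq:err},
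\[
2\Big|\int p_rf_rb_r\cdot\nabla f_r\Big|\le\tfrac12D_r+2\int p_rf_r^2|b_r|^2\le D_r+2(\sigma+I_r)(1+S).
\]
So \eqref{eq:c3} with $\phi=1$ gives, for $t\in J$,
\[
\chi_t^2+\int_{t_0}^tD_r\,\rd r\le\chi_{t_0}^2+2\epsilon^2(1+S)+\Big|\int(f_{t_0}^2-1)(p_t-p_{t_0})\Big|+\Big|\int_{t_0}^t\langle f_r^2-f_{t_0}^2,\rd p_r\rangle\Big| .
\]
We have $\|f_{t_0}^2-1\|_{L^1(p_{t_0})}\lesssim\sqrt{S(1+S)}$ and $\|\pi_t-1\|_\infty\lesssim\epsilon$. With Lemma~\ref{lem:young}, the last two terms are at most $C\epsilon\sqrt{1+S}\,(\sqrt S+V)$. By \eqref{eq:V} and Young's inequality,
\[
\max\{S,D\}\le\chi_{t_0}^2+\tfrac1{10}(S+D)+C''\epsilon^2(1+S)
\]
for a universal $C''$. Take $C_0\ge10C''$, so that $C''\epsilon^2\le\kappa(J)/10\le1/10$. Then $\frac7{10}\max\{S,D\}\le\chi_{t_0}^2+\kappa(J)/10$, which implies the lemma.
\end{proof}

\subsection{The Defective Inequality}\label{app:defect}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
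Let $\Phi(f)=f\log f-f+1$, so that $E_t\le\int p_t\Phi(f_t)$ by \eqref{eq:sandwich}. We use the classical comparison \citep[cf.][]{bm}
\[
\Phi(f)\le(3+\log^+f)(\sqrt f-1)^2 .
\]
To check it, put $x=\sqrt f$. For $x\le1$, the bound $\log x\le x-1$ gives $\Phi\le(2x+1)(x-1)^2$. For $x\ge1$, the stronger bound $\Phi\le(2+2\log x)(x-1)^2$ is equivalent to $2(2x-1)\log x\le(x-1)(3x-1)$. These two sides agree to first order at $x=1$, and their second derivatives satisfy $4/x+2/x^2\le6$.

For $f>K^2$ we use instead $\Phi(f)\le f^{3/2}\le f^2/K\le2(f-1)^2/K$. Splitting the integral at $f_t=K^2$ gives
\[
E_t\le(3+2\log K)\,H(q_t,p_t)^2+\frac2K\chi_t^2 .
\]
Finally, Assumption~\ref{as:pi} gives $H(q_t,p_t)^2=2(1-\bE_{p_t}\sqrt{f_t})\le2\Var_{p_t}(\sqrt{f_t})\le I_t/(2\gamma)$, and $3\le2\log K$ for $K\ge5$.
\end{proof}

\end{document}
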